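\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}

\title{Tight Oracle Bounds for High-Accuracy Stationary Points\\ in Low-Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of gradient evaluations needed to find an $\epsilon$-stationary point of the unregularized Burer--Monteiro objective $F(XX^T)$, $X\in\R^{n\times r}$, that is no worse than the starting point. The function $F$ is $L$-smooth and $\mu$-strongly convex with $0\le\mu<L$, the initial gap is at most $\Delta$, and the initial sublevel set lies in the ball of radius $R$. For small $\epsilon$ and unrestricted dimension $n$, this number is, up to absolute constants,
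\[
\sqrt{\min\{L/\mu,r\}}\;\frac{\rho\,\min\{\Delta,\rho R^2\}}{\epsilon^2},
\qquad \rho=\frac{(L-\mu)R^2}{r}.
\]
The lower bound holds for randomized algorithms that evaluate $F$ and $\nabla F$ at arbitrary matrices. A deterministic algorithm attains it. This determines how far the worst-case guarantee of quartic Bregman methods can be improved on this class.
\end{abstract}

\section{Introduction}

We are interested in the cost of computing stationary points of $f(X)=F(XX^T)$, where $F$ is smooth and convex and $X$ has $r$ columns. This is the Burer--Monteiro formulation \cite{BM} of low-rank semidefinite minimization, a standard tool in matrix completion, matrix sensing and distance geometry.

The gradient of $f$ is generally not Lipschitz continuous. Dragomir, d'Aspremont and Bolte \cite{DAB} showed that $f$ is nevertheless smooth relative to two quartic kernels, so that the NoLips method \cite{BSTV} applies. The isotropic quartic part of their Gram kernel is proportional to the difference $L-\mu$ between the smoothness and strong convexity constants of $F$. They prove convergence to a critical point for coercive semialgebraic objectives, and state no rate. Their descent inequality does give one. If the initial sublevel set has radius $R$, the initial gap is $\Delta$ and $\|\nabla F(0)\|_\op\le LR^2$, then $O(LR^2\Delta/\epsilon^2)$ iterations bring the gradient below $\epsilon$ (Section~\ref{ss:nolips}).

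This estimate makes no use of the convexity of $F$. It is therefore natural to ask whether a different kernel, an inertial scheme, or any other algorithm can do better.

\paragraph{Known complexity bounds.}
For general smooth functions, the order $\epsilon^{-2}$ is optimal \cite{CDHS1}. When the Hessian lies between $-mI$ and $\ell I$ with $m\le\ell$, accelerated proximal point methods need about $\sqrt{\ell m}\,\Delta/\epsilon^2$ gradients \cite{CDHSacc}. Zhou and Gu \cite{ZG}, building on \cite{CDHS2}, proved the corresponding lower bound for linear-span methods. These lower bounds do not apply to our problem, since their instances are not of the form $F(XX^T)$ and since the matrix $\nabla F$ carries more information than $\nabla f$. The lower bound for Bregman methods in \cite{DTAB} concerns convex objectives and a worst-case kernel.

On the algorithmic side, $f$ belongs to the composite class of \cite{DP}, whose analysis does not exploit the rank. Bidanets and Stonyakin \cite{BS} recently obtained $O(\epsilon^{-2})$ bounds for strongly convex quadratic $F$, with smoothness constants that grow with $r$. Much stronger guarantees, such as absence of spurious minima or local linear convergence, are available when the convex problem has a solution of small rank \cite{Zhang,ZFZ}. We make no such assumption.

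\paragraph{Contributions.}
We determine the dimension-free oracle complexity of the unregularized problem for small $\epsilon$, up to absolute constants. To our knowledge, no matching bounds were known for this class. Let
\[
\rho=\frac{(L-\mu)R^2}{r},\qquad K=\min\{L/\mu,r\},\qquad \bar\Delta=\min\{\Delta,\rho R^2\}.
\]

Our main result is that, in high dimension and for $\epsilon^2$ below a constant multiple of $\rho\bar\Delta$, every randomized algorithm needs $\Omega(\sqrt K\rho\bar\Delta/\epsilon^2)$ evaluations of $F$ and $\nabla F$ (Theorem~\ref{thm:lower}). The order $\epsilon^{-2}$ thus persists for every rank and every condition number $L/\mu>1$.

We then match this bound for $\epsilon\le\rho^2/(5LR)$, up to an additive term $O(\sqrt K\log 2r)$ (Theorem~\ref{thm:upper}). The algorithm uses the full matrix $\nabla F$ only $O(1/\epsilon)$ times. For $\mu=0$, $\|\nabla F(0)\|_\op\le LR^2$ and the same range of $\epsilon$, we also give a method that uses only $f$ and $\nabla f$, as NoLips does. Its leading term is smaller than the NoLips guarantee by a factor $\sqrt r$ (Theorem~\ref{thm:factor}).

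\paragraph{Notations.}
We write $\Sn$ for the space of symmetric $n\times n$ matrices, $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm, and $\|\cdot\|_\op$ for the operator norm. We set $t_+=\max\{t,0\}$ and $L/0=+\infty$. The constants in $O$, $\Omega$ and $\Theta$ are absolute in all formal statements.

\section{Oracle Complexity of Low-Rank Minimization}

\subsection{Problem Setup}

Fix $L>\mu\ge0$, $R,\Delta>0$ and $r\ge1$. Given $n\ge r$ and a starting point $X^0\in\R^{n\times r}$, consider
\begin{equation}\tag{P}\label{P}
\min_{X\in\R^{n\times r}} f(X):=F(XX^T).
\end{equation}

\begin{assumption}\label{ass}
\begin{enumerate}
\item[\rm(a)] $F:\Sn\to\R$ is $C^2$, and $\mu\|H\|^2\le\nabla^2F(Y)[H,H]\le L\|H\|^2$ for all $Y,H\in\Sn$.
\item[\rm(b)] Every point of $\Lambda:=\{X: f(X)\le f(X^0)\}$ satisfies $\|X\|\le R$.
\item[\rm(c)] $f(X^0)-\min f\le\Delta$.
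\end{enumerate}
\end{assumption}

Item (a) is the hypothesis of \cite{DAB}, where $F$ is defined on $\R^{n\times n}$. The two settings are equivalent, since one can extend $F$ by adding $\mu/2$ times the squared norm of the skew-symmetric part. We keep the notation $\rho,K,\bar\Delta$ and set $\delta=L-\mu$.

An \emph{$\epsilon$-solution} is a point $X\in\Lambda$ with $\|\nabla f(X)\|\le\epsilon$. Descent methods stay in $\Lambda$ automatically. Without this requirement the task would be empty, as $\nabla f(0)=0$.

We distinguish two oracles. The \emph{matrix oracle} returns $F(Y)$ and $\nabla F(Y)$ at any $Y\in\Sn$. The weaker \emph{factor oracle} returns $f(X)$ and $\nabla f(X)=2\nabla F(XX^T)X$. An algorithm knows $X^0$ and the parameters. Its queries and output are measurable functions of the previous answers and of a random seed. We count oracle calls only, and not arithmetic operations.

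With $\mathcal D_XU:=UX^T+XU^T$, the second derivative of $f$ is
\begin{equation}\label{eq:hess}
\nabla^2f(X)[U,U]=\nabla^2F(XX^T)[\mathcal D_XU,\mathcal D_XU]+2\la\nabla F(XX^T),UU^T\ra .
\end{equation}

\subsection{The Guarantee of NoLips}\label{ss:nolips}

Let $h(X)=\frac\alpha4\|X\|^4+\frac\sigma2\|X\|^2$ with $\alpha=6L$ and $\sigma=LR^2+2\|\nabla F(0)\|_\op$. The proof of \cite[Prop.~2.1]{DAB} shows that $h-f$ is convex: the statement there has the Frobenius norm of $\nabla F(0)$, but only its operator norm is needed. The NoLips step $\nabla h(X^{k+1})=\nabla h(X^k)-\nabla f(X^k)$ then satisfies
\[
f(X^k)-f(X^{k+1})\ge\frac\sigma2\|X^{k+1}-X^k\|^2,\qquad
\|\nabla f(X^k)\|\le(3\alpha R^2+\sigma)\|X^{k+1}-X^k\|.
\]
Hence NoLips finds an $\epsilon$-solution in $O(1+\sigma\Delta/\epsilon^2)$ factor calls. The same argument gives the same order for the Gram kernel.

\section{Hard Instances for Low-Rank Minimization}\label{s:lower}

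We first build a nonconvex function whose coordinates can only be discovered one at a time. We then hide it inside a strongly convex $F$. The delicate step is to check that the factorization creates no approximate stationary point in $\Lambda$ that would let an algorithm stop early.

\subsection{A Chain with Convex Links}

The coupling $\omega$ below follows \cite{CDHS1}, and the flat part of $\psi$ follows \cite{WS}. Inserting convex chains between nonconvex links is an idea from lower bounds for minimax problems \cite{LTZJ,ZYGKH}.

Fix nonnegative, nondecreasing $C^\infty$ functions $\Psi,\Phi$ on $\R$. We require that $\Psi=0$ on $(-\infty,\frac12]$, that $\Psi=1$ on $[1,\infty)$, and that $\Phi'$ be compactly supported and positive on $[-2,2]$. Set
\[
\omega(x,y)=\Psi(-x)\Phi(-y)-\Psi(x)\Phi(y).
\]
This function is nonincreasing in each variable and vanishes for $|x|\le\frac12$. After scaling $\Phi$, there is an absolute constant $s_0\in(0,\frac1{12}]$ such that
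\[
|\omega|\le\tfrac1{400},\quad|\partial_y\omega|\le\tfrac1{12},\quad\|\nabla^2\omega\|_\op\le1,
\qquad \partial_y\omega(x,y)\le-s_0\ \text{ if }|x|\ge1,\ |y|\le2 .
\]

Let $N,T\ge1$ be integers and $\eta=1/(100N^2)$. Take an even $C^\infty$ function $\psi$ with $\psi=0$ on $[-\eta,\eta]$, $0\le\psi''\le1$, and $\psi''=1$ outside $[-2\eta,2\eta]$. Then
\[
t\psi'(t)\ge t^2-2\eta|t|,\qquad \psi(t)\ge\tfrac12(|t|-2\eta)_+^2 .
\]
For $z=(z_0,\dots,z_{N+1})$, let
\[
\mathcal E(z)=\sum_{j=0}^Nk_j\psi(z_{j+1}-z_j),\qquad k_0=k_N=1,\quad k_j=N\ \text{ for }0<j<N .
\]
Note that $\sum_j1/k_j\le3$ and $\sum_jk_j\le2N^2$. The chain has $T$ \emph{stages} $u^1,\dots,u^T\in\R^{N+2}$:
\[
\chi(u)=\sum_{i=1}^T\big[\omega(u^{i-1}_{N+1},u^i_0)+\mathcal E(u^i)\big]-\omega(1,0),\qquad u^0_{N+1}:=1 .
\]

We also number the coordinates consecutively as $u_1,\dots,u_J$, with $J=T(N+2)$, and split them into weighted groups. If $N\ge2$, the group $I_1$ contains the two endpoints of every stage and has weight $m_1=1$, while $I_2$ contains the other coordinates and has weight $m_2=1/N$. If $N=1$, there is a single group $I_1$, with weight $m_1=1$. In both cases, the weights of the coordinates of a stage sum to $3$.

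\begin{lemma}[Properties of the chain]\label{lem:chain}
For all $u,p\in\R^J$:
\begin{enumerate}
\item[\rm(i)] $-\|p_{I_1}\|^2\le\nabla^2\chi(u)[p,p]\le4\sum_b\|p_{I_b}\|^2/m_b$.
\item[\rm(ii)] $\chi(0)=0$, and $-\chi(u)\le\min\{T,\,1+m_b\|u_{I_b}\|^2\}$ for each group $b$.
\item[\rm(iii)] If $|u_J|<1$, some stage $i$ satisfies $\|\nabla_{u^i}\chi(u)\|_1\ge\frac{s_0}3(1+\|u^i\|_\infty)$.
\item[\rm(iv)] Let $\chi_k$ be the sum of the terms of $\chi$ that involve no coordinate beyond $u_k$. If $|u_j|<\eta/2$ for all $j\ge k$, then $\chi=\chi_k$ near $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The terms $\omega$ act on disjoint sets of coordinates in $I_1$. Each term of $\mathcal E$ is convex, and its second derivative along a direction $z$ is at most $2k_j(z_j^2+z_{j+1}^2)$.

(ii) Call a stage full if all its coordinates exceed $\frac14$ in absolute value. Suppose that stage $i$ is not full and $|u^i_{N+1}|>\frac12$. Its increments $t_j$ satisfy $\sum_j|t_j|\ge\frac14$, so $\sum_j(|t_j|-2\eta)_+\ge\frac18$. By Cauchy--Schwarz, $\mathcal E(u^i)\ge\frac1{384}$. It follows that $\mathcal E(u^i)+\omega(u^i_{N+1},u_0^{i+1})\ge0$ for every stage $i<T$ that is not full. If $k$ stages are full, we get $-\chi(u)\le(2+k)/400$. Finally, $k\le T$ and $k\le16m_b\|u_{I_b}\|^2$.

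(iii) Let $i\ge1$ be the first index with $|u^i_{N+1}|<1$. Write $z=u^i$, $G=\|\nabla_{u^i}\chi(u)\|_1$ and $D=\max_j|z_j-z_{N+1}|$.

If $D\le1$, then $\|z\|_\infty\le2$. Translating all the coordinates of $z$ by the same amount leaves $\mathcal E$ unchanged. Since $|u^{i-1}_{N+1}|\ge1$, the derivative of $\chi$ along $(1,\dots,1)$ in this stage is at most $-s_0$. Hence $G\ge s_0$.

If $D>1$, differentiate along $(z_j-z_{N+1})_j$, whose last entry is zero. The increments of $z$ satisfy $|t_j|\le2D$ and $\sum_jk_jt_j^2\ge D^2/3$, so
\[
GD\ge\sum_jk_jt_j\psi'(t_j)-\frac D{12}\ge\frac{D^2}3-8\eta N^2D-\frac D{12}\ge\frac{D^2}6 .
\]
We conclude with $1+\|z\|_\infty\le3D$.

(iv) Each omitted term depends on a pair $(u_j,u_{j+1})$ with $j\ge k$, and vanishes near $u$.
\end{proof}

\subsection{Lifting the Chain to a Convex Function}

The nonconvex links will be carried by many short columns of $X$, and the stiff convex links by a few long ones.

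\paragraph{Parameters.} Set $c_1=s_0/75$ and
\[
\tau=\frac{R^2}4,\quad\beta=\frac{\delta\tau}{8r}=\frac\rho{32},\quad\theta=c_1\beta,\quad M=\frac{L+\mu}2,\quad
w=\frac{\epsilon}{\beta c_1^{3/2}},\quad T=\Big\lfloor\frac{\min\{\Delta,\theta\tau/100\}}{\beta w^2}\Big\rfloor .
\]
We assume $\epsilon^2\le c\rho\bar\Delta$ for a small absolute constant $c$. Then $T\ge1$ and $T=\Omega(\rho\bar\Delta/\epsilon^2)$.

Let $N_*=\lfloor\sqrt{c_1K}/8\rfloor$. If $N_*^2<512/c_1$, we take $N=1$ and $r_1=r$, and \emph{every term with block index $2$ is omitted in what follows}. Otherwise we take $N=N_*$, $r_2=\lfloor r/N^2\rfloor$ and $r_1=r-r_2$. In both cases $N=\Omega(\sqrt K)$. Put $\lambda_b=\tau/r_b$ and $\nu=\theta/\lambda_2$.

In the second case, we have
\begin{equation}\label{eq:param}
\mu<\nu\le M,\qquad\lambda_2\ge2\lambda_1,\qquad\nu(\lambda_2-\lambda_1)^2\ge4M\lambda_1^2 .
\end{equation}
Indeed, $K\ge64N^2/c_1$ gives $L\le2\delta$, $M\le\delta$ and $r/(2N^2)\le r_2\le r/N^2$. Therefore $\nu=c_1\delta r_2/(8r)$ lies between $4\delta/K>\mu$ and $\delta/8$. Moreover, $\lambda_1\le2\tau/r$ and $\lambda_2\ge N^2\tau/r$, so that $\nu(\lambda_2-\lambda_1)^2\ge\theta\lambda_2/4\ge16\delta\tau^2/r^2\ge4M\lambda_1^2$.

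\paragraph{The quadratic part.} Split $\R^n=\mathcal H_1\oplus\mathcal H_2$ into orthogonal subspaces of a large dimension $n_0$. Denote by $\Pi_b$ the projector on $\mathcal H_b$, and let $Y_{bb}=\Pi_bY\Pi_b$. Fix $E_b\in\R^{n\times r_b}$ with orthonormal columns in $\mathcal H_b$, and define
\[
a_b(Y)=\Tr(E_b^TYE_b),\qquad\bar a_b(Y)=\Tr Y_{bb}-a_b(Y),\qquad X^0=\big[\sqrt{\lambda_1}E_1,\ \sqrt{\lambda_2}E_2\big],
\]
\[
F_0(Y)=\frac M2\big(\|Y\|^2-\|Y_{22}\|^2\big)+\frac\nu2\|Y_{22}\|^2-M\lambda_1\Tr Y_{11}-\theta a_2(Y)+\theta\sum_b\bar a_b(Y).
\]

\begin{lemma}[Growth of the quadratic part]\label{lem:growth}
For $X\in\R^{n\times r}$, $Y=XX^T$ and $Y^0=X^0(X^0)^T$,
\[
F_0(Y)-F_0(Y^0)\ge\theta\sum_b\bar a_b(Y)+\frac M{4r}(\Tr Y_{11}-\tau)^2+\frac\theta{4\tau}(a_2(Y)-\tau)^2 .
\]
\end{lemma}

\begin{proof}
Let $G=X^T\Pi_1X$ and $A=X^TE_2E_2^TX$. As $0\preceq A\preceq X^T\Pi_2X$, we have
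\[
\|Y\|^2-\|Y_{22}\|^2\ge\|G\|^2+2\la G,A\ra,\qquad\|Y_{22}\|\ge\|A\| .
\]
After multiplying $X$ on the right by an orthogonal matrix, $A$ is diagonal with entries $t_i\ge0$, and $t_i=0$ for $i\le r_1$. Let $s_i\ge0$ be the diagonal entries of $G$. Then
\[
F_0(Y)-\theta\sum_b\bar a_b(Y)\ge\sum_{i=1}^re(s_i,t_i),\qquad e(s,t):=\frac M2s^2+Ms(t-\lambda_1)+\frac\nu2t^2-\nu\lambda_2t .
\]
Equality holds at $X^0$, where $(s_i,t_i)$ equals $(\lambda_1,0)$ for $i\le r_1$ and $(0,\lambda_2)$ for $i>r_1$. We have $e(s,0)-e(\lambda_1,0)=\frac M2(s-\lambda_1)^2$ and
\[
e(s,t)-e(0,\lambda_2)=\frac M2s^2+Ms(t-\lambda_1)+\frac\nu2(t-\lambda_2)^2\ge\frac M4s^2+\frac\nu4(t-\lambda_2)^2 .
\]
The inequality is clear for $t\ge\lambda_1$. For $t<\lambda_1$, it follows from $\frac M4s^2-M\lambda_1s\ge-M\lambda_1^2$ and \eqref{eq:param}. Sum over $i$ and apply Cauchy--Schwarz, using $\sum_is_i=\Tr Y_{11}$, $\sum_it_i=a_2(Y)$ and $\nu/r_2=\theta/\tau$.
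\end{proof}

\paragraph{The hidden part.} For $j\in I_b$, choose $V_j\in\R^{n\times r_b}$ so that the columns of $E_b$ and of all the $V_j$, $j\in I_b$, form an orthonormal family in $\mathcal H_b$. Define
\[
u_j(Y)=\frac{\Tr(V_j^TYE_b)}{w\sqrt{\tau m_b}},\qquad F_1(Y)=\beta w^2\chi(u(Y)),\qquad F=F_0+\zeta F_1 .
\]
The cutoff $\zeta$ makes very large queries uninformative. It is given by $\zeta(0)=1$ and $\zeta(Y)=\zeta_0\big(q^{-1}\log(\|Y\|/R^2)\big)$. Here $q\ge1$, and $\zeta_0:\R\to[0,1]$ is a fixed $C^\infty$ function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\begin{proposition}[Admissibility]\label{prop:adm}
For some $q$ independent of $n_0$ and of the $V_j$, the pair $(F,X^0)$ satisfies Assumption~\ref{ass} and $\|\nabla F(0)\|_\op\le LR^2$. Moreover, for $X\in\Lambda$, $Y=XX^T$ and each block $b$,
\begin{equation}\label{eq:level}
0.8\,\tau\le a_b(Y)\le1.2\,\tau,\qquad
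\bar a_b(Y)\le\min\Big\{\frac\tau{100},\ \frac{w^2}{c_1}\big(1+m_b\|u_{I_b}(Y)\|^2\big)\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
The matrices $\frac12(V_jE_b^T+E_bV_j^T)$, $j\in I_b$, are pairwise orthogonal with squared norm $r_b/2$. Hence $\|u_{I_b}(H)\|^2\le r_b\|H_{bb}\|^2/(2w^2\tau m_b)$ for $H\in\Sn$. Since $r_b/m_b^2\le r$, Lemma~\ref{lem:chain}(i) gives
\[
-\frac\delta{16}\|H_{11}\|^2\le\nabla^2F_1(Y)[H,H]\le\frac\delta4\|H\|^2 .
\]
The eigenvalues of $\nabla^2F_0+\zeta\nabla^2F_1$ thus lie between $\min\{M-\delta/16,\nu\}>\mu$ and $M+\delta/4<L$.

The remaining terms of $\nabla^2F$ involve derivatives of $\zeta$, and vanish for $\|Y\|\le R^2$. For $\|Y\|\ge R^2$, we have
\[
|F_1|\le C\|Y\|^2,\quad\|\nabla F_1\|\le C\|Y\|,\quad\|\nabla\zeta\|\le\frac C{q\|Y\|},\quad\|\nabla^2\zeta\|_\op\le\frac C{q\|Y\|^2},
\]
with $C$ independent of $q$, $n_0$ and the $V_j$. These terms therefore have norm at most $3C^2/q$, and (a) holds for large $q$.

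Next, $\|\nabla F_0(0)\|_\op\le M\lambda_1+\theta$. Only the first entry of $\nabla\chi(0)$ is nonzero, so $\|\nabla F_1(0)\|_\op\le\beta w/\sqrt\tau$. This is at most $\beta$ because $T\ge1$. Hence $\|\nabla F(0)\|_\op\le L\tau+2\beta\le LR^2$.

We have $u(Y^0)=0$, and $\zeta F_1\ge-\beta w^2T$ by Lemma~\ref{lem:chain}(ii). With Lemma~\ref{lem:growth}, this proves (c). It also shows that $F_0(Y)-F_0(Y^0)\le\theta\tau/100$ for $X\in\Lambda$. Lemma~\ref{lem:growth} then gives
\[
\sum_b\bar a_b\le\frac\tau{100},\qquad|\Tr Y_{11}-\tau|\le\frac\tau{10},\qquad|a_2-\tau|\le\frac\tau5 .
\]
The bounds on $a_b$ follow, as does $\|X\|^2\le3\tau<R^2$, which is (b). In particular $\zeta=1$ near $Y$. Finally, $\theta\bar a_b\le-F_1(Y)$, and Lemma~\ref{lem:chain}(ii) gives the last bound in \eqref{eq:level}.
\end{proof}

We now show that an $\epsilon$-solution must have reached the end of the chain. Differentiating $f$ along rotations removes all the terms of $F_0$ but one. What remains forces $\nabla\chi$ to be close, in each group, to a small multiple of $u$. Lemma~\ref{lem:chain}(iii) forbids this.

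\begin{proposition}[No early stationary point]\label{prop:stat}
Every $\epsilon$-solution $X$ satisfies $|u_J(XX^T)|\ge1$.
\end{proposition}

\begin{proof}
Let $u=u(XX^T)$ and fix a block $b$. Put $V_0=E_b$. For $j\in I_b\cup\{0\}$, let $X_j=V_j^TX$ and $G_j=V_j^T\nabla f(X)$, so that $\sum_j\|G_j\|^2\le\epsilon^2$. Define
\[
v=\sqrt{m_b}\,u_{I_b},\qquad g=\nabla_{I_b}\chi(u)/\sqrt{m_b},\qquad\Gamma=(\la X_i,X_j\ra)_{i,j\in I_b}.
\]
Then $\la X_j,X_0\ra=w\sqrt\tau\,v_j$ for $j\in I_b$, $\|X_0\|^2=a_b$, $\Gamma\succeq0$ and $\Tr\Gamma\le\bar a_b$.

For $i\ne j$, consider the curve $t\mapsto\exp\big(t(V_iV_j^T-V_jV_i^T)\big)X$. At $t=0$, we have $\dot X_i=X_j$ and $\dot X_j=-X_i$, and the other $X_k$ are constant. The derivative of $f$ along the curve is $\la G_i,X_j\ra-\la G_j,X_i\ra$.

This rotation of $\mathcal H_b$ preserves the chain coordinates of the other block. It changes $F_0$ only through the term $-\theta_ba_b$, where $\theta_1=\theta$ and $\theta_2=2\theta$. Computing the same derivative from this description, we obtain, for $i,j\in I_b$,
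\begin{align*}
\la G_i,X_j\ra-\la G_j,X_i\ra&=\beta w^2(g_iv_j-g_jv_i),\\
\la G_i,X_0\ra-\la G_0,X_i\ra&=\frac{\beta w}{\sqrt\tau}\big((a_bI-\Gamma)g\big)_i+2\theta_bw\sqrt\tau\,v_i .
\end{align*}
The left-hand sides form a matrix of norm at most $2\epsilon\sqrt{\bar a_b}$ and a vector of norm at most $\epsilon(\sqrt{a_b}+\sqrt{\bar a_b})\le1.2\,\epsilon\sqrt\tau$. By \eqref{eq:level}, $a_bI-\Gamma\succeq0.79\,\tau I$. Using $\epsilon=\beta wc_1^{3/2}$ and the last bound in \eqref{eq:level}, we get
\[
\|gv^T-vg^T\|\le2c_1\sqrt{1+\|v\|^2},\qquad\|g\|\le2c_1+6c_1\|v\| .
\]

It follows that $g=\kappa v+\xi$ with $|\kappa|\le8c_1$ and $\|\xi\|\le8c_1$. Indeed, if $\|v\|<1$ we take $\kappa=0$. Otherwise we take $\xi$ orthogonal to $v$ and use $\|gv^T-vg^T\|=\sqrt2\|v\|\|\xi\|$. Thus
\[
|\partial_j\chi(u)|\le8c_1m_b|u_j|+\sqrt{m_b}\,|\xi_j|\qquad(j\in I_b).
\]
Sum this over any stage $i$. As there are at most two blocks and the weights add up to $3$,
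\[
\|\nabla_{u^i}\chi(u)\|_1\le24c_1\|u^i\|_\infty+8\sqrt6\,c_1<\frac{s_0}3(1+\|u^i\|_\infty).
\]
Lemma~\ref{lem:chain}(iii) now implies $|u_J|\ge1$.
\end{proof}

\subsection{The Lower Bound}

It remains to choose the $V_j$ at random, as in \cite{WS,CDHS1}.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $L>\mu\ge0$, $R,\Delta>0$, $r\ge1$ and $0<\epsilon\le\sqrt{c\rho\bar\Delta}$, there are $n$ and $X^0\in\R^{n\times r}$ such that, for every randomized algorithm making at most
\[
c\,\sqrt K\,\frac{\rho\bar\Delta}{\epsilon^2}
\]
calls to the matrix oracle, there is a $C^\infty$ function $F$ satisfying Assumption~\ref{ass} and $\|\nabla F(0)\|_\op\le LR^2$ on which the algorithm returns an $\epsilon$-solution with probability at most $1/10$.
\end{theorem}

\begin{proof}
We have $J-1\ge NT=\Omega(\sqrt K\rho\bar\Delta/\epsilon^2)$, so it suffices to treat algorithms with $J-1$ queries $Y^1,\dots,Y^{J-1}$. Write $Y^J=XX^T$ for the output $X$. Fix the seed, and draw the orthonormal families $(V_j)_{j\in I_b}$ uniformly and independently in each block.

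Consider a fictitious run in which query $k$ is answered according to $F^{(k)}=F_0+\zeta\beta w^2\chi_k(u(\cdot))$. In this run, $Y^k$ depends only on $V_1,\dots,V_{k-1}$. Given these matrices, each $V_j$ with $j\ge k$ is a uniform orthonormal frame in a subspace of some dimension $n'\ge n_0-Jr$. In an orthonormal basis of that subspace, its entries are centered and uncorrelated, with variance $1/n'$. Hence
\[
\mathbb E\big[u_j(Y^k)^2\mid V_1,\dots,V_{k-1}\big]\le\frac{N\|Y^k\|^2}{w^2\tau(n_0-Jr)} .
\]
Let $\mathcal B$ be the event that $\|Y^k\|\le R^2e^{2q}$ and $|u_j(Y^k)|\ge\eta/2$ for some $k\le j\le J$. Since $q$ does not depend on $n_0$, Markov's inequality and a union bound give $\mathbb P(\mathcal B)\le1/10$ for large $n_0$, whatever the algorithm.

Outside $\mathcal B$, we have $F=F^{(k)}$ near $Y^k$ for every $k$, either by Lemma~\ref{lem:chain}(iv) or because $\zeta$ vanishes there. By induction, the true run coincides with the fictitious one. Its output either lies outside $\Lambda$ or satisfies $|u_J(Y^J)|<1$. By Proposition~\ref{prop:stat}, it is not an $\epsilon$-solution. Averaging over the seed yields a choice of the $V_j$ with success probability at most $1/10$.
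\end{proof}

The proof only uses that the oracle is local. The theorem therefore remains true if the oracle returns all the derivatives of $F$.

\section{Algorithms Matching the Lower Bound}

Throughout this section, Assumption~\ref{ass} holds and
\begin{equation}\label{eq:eps}
0<\epsilon\le\frac{\rho^2}{5LR},\qquad d:=\frac\rho{18LR},\qquad\gamma:=\frac{\epsilon^2}{2^{12}\rho}.
\end{equation}
On balls of radius $d$, the Hessian of $f$ can be bounded using data at the center. Let $X\in\Lambda$, $S=\nabla F(XX^T)$ and $\|Z-X\|\le d$. Since $d\le R$, we have $\|\nabla F(ZZ^T)-S\|\le3LRd$ and $\big|\|\mathcal D_ZU\|^2-\|\mathcal D_XU\|^2\big|\le12Rd\|U\|^2$. Thus \eqref{eq:hess} gives
\begin{equation}\label{eq:local}
\mu\|\mathcal D_XU\|^2-\rho\|U\|^2\le\nabla^2f(Z)[U,U]-2\la S,UU^T\ra\le L\|\mathcal D_XU\|^2+\rho\|U\|^2 .
\end{equation}

Both algorithms take accelerated proximal steps, in the spirit of \cite{CDHSacc}. The routine is described in Appendix~\ref{app}.

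\begin{lemma}[Proximal step]\label{lem:prox}
Let $\hat f$ be a $C^1$ function, $B$ the closed ball of center $X$ and radius $d/4$, and $\phi=\hat f+4\rho\|\cdot-X\|^2$. Let $Q,P$ be known quadratic forms with
\[
Q\ge\rho\|\cdot\|^2,\qquad0\le P\le K_1Q,\qquad P\le K_2\rho\|\cdot\|^2,
\]
where $K_1,K_2\ge1$. Assume that $\phi-\frac12Q$ and $\frac12(Q+P)-\phi$ are convex on $B$. A deterministic routine $\mathrm{Prox}(X)$, which evaluates $\hat f$ and $\nabla\hat f$ only in $B$, returns a point $Z\in B$ with one of two outcomes:
\begin{itemize}
\item \emph{descent}, after $O(\sqrt{K_1})$ calls: $\hat f(Z)\le\hat f(X)-\gamma-4\rho\|Z-X\|^2$;
\item \emph{success}, after $O(\sqrt{K_1}\log2K_2)$ calls: $\hat f(Z)\le\hat f(X)$ and $\|\nabla\hat f(Z)\|\le\epsilon$.
\end{itemize}
\end{lemma}

\subsection{An Optimal Method with the Matrix Oracle}

At second-order critical points of $f$, and at fixed points of projected gradient descent, the negative part of $\nabla F$ is controlled by the $r$-th eigenvalue of $XX^T$; see \cite{HLB,LKB,ZFZ}. That eigenvalue is at most $R^2/r$ on $\Lambda$. We use an approximate form of this fact, in which strong convexity replaces the factor $L$ by $L-\mu$.

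Let $L'=L+\delta$. For $X\in\Lambda$, set $Y=XX^T$ and $W=Y-\nabla F(Y)/L'$. Let $\bar Y=\bar X\bar X^T$ be obtained by keeping the positive parts of the $r$ largest eigenvalues of $W$. We call $\bar X$ the \emph{projected step} from $X$; it is the iteration of \cite{JMD}. Define $\bar S=L'(\bar Y-W)$ and
\begin{equation}\label{eq:QP}
Q(U)=\mu\|\mathcal D_{\bar X}U\|^2+2\la\bar S,UU^T\ra+5\rho\|U\|^2,\qquad
P(U)=\delta\|\mathcal D_{\bar X}U\|^2+6\rho\|U\|^2 .
\end{equation}

\begin{proposition}[Decrease or near-convexity]\label{prop:proj}
We have $f(\bar X)\le f(X)$ and $f(\bar X)-\min f\le2\delta R^4$. If moreover $f(X)-f(\bar X)\le\rho^2/(8\delta)$, then:
\begin{enumerate}
\item[\rm(i)] $f(\bar X)-\min f\le4\rho R^2$;
\item[\rm(ii)] $Q(U)\le\nabla^2f(Z)[U,U]+8\rho\|U\|^2\le Q(U)+P(U)$ whenever $\|Z-\bar X\|\le d$;
\item[\rm(iii)] $Q\ge\rho\|\cdot\|^2$, $P\le10KQ$ and $P\le10r\rho\|\cdot\|^2$.
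\end{enumerate}
\end{proposition}

\begin{proof}
The matrix $\bar Y$ minimizes
\[
m(Y')=F(Y)+\la\nabla F(Y),Y'-Y\ra+\frac{L'}2\|Y'-Y\|^2
\]
over positive semidefinite matrices of rank at most $r$. We have $\frac\delta2\|Y'-Y\|^2\le m(Y')-F(Y')\le\delta\|Y'-Y\|^2$. Let $Y^*=X^*(X^*)^T$ for a minimizer $X^*$ of $f$. Comparing $\bar Y$ with $Y$ and with $Y^*$ gives
\[
f(X)-f(\bar X)\ge\frac\delta2\|\bar Y-Y\|^2,\qquad f(\bar X)-\min f\le\delta\|Y^*-Y\|^2\le2\delta R^4 .
\]
Under the additional hypothesis, $\|\bar Y-Y\|\le\rho/(2\delta)$. The gradient of $m-F$ is $2\delta$-Lipschitz and vanishes at $Y$. Since $\bar S=\nabla m(\bar Y)$, we obtain
\begin{equation}\label{eq:err}
\|\nabla F(\bar Y)-\bar S\|\le\rho .
\end{equation}
Let $y\le R^2/r$ be the smallest eigenvalue of $\bar X^T\bar X$. By construction, $\bar S\bar X=0$ and $\bar S\succeq-L'yI$.

(i) Let $H=Y^*-\bar Y$. We have $\la\bar S,H\ra+\frac{L'}2\|H\|^2=m(Y^*)-m(\bar Y)\ge0$, and also $\la\bar S,H\ra=\la\bar S,Y^*\ra\ge-L'yR^2$. Combining these with weights $\mu/L'$ and $2\delta/L'$ gives
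\[
\la\bar S,H\ra+\frac\mu2\|H\|^2\ge-2\delta yR^2\ge-2\rho R^2 .
\]
Strong convexity, \eqref{eq:err} and $\|H\|\le2R^2$ then yield $F(Y^*)\ge F(\bar Y)-4\rho R^2$.

(ii) This follows from \eqref{eq:local} at $\bar X$ and from \eqref{eq:err}.

(iii) Let $U_\perp$ be obtained by projecting the columns of $U$ on the orthogonal complement of the range of $\bar X$. The off-diagonal blocks of $\mathcal D_{\bar X}U$ are $U_\perp\bar X^T$ and its transpose. Hence $p:=\|\mathcal D_{\bar X}U\|^2-2y\|U_\perp\|^2\ge0$. Since $\la\bar S,UU^T\ra\ge-L'y\|U_\perp\|^2$,
\[
Q(U)\ge\mu p-4\delta y\|U_\perp\|^2+5\rho\|U\|^2\ge\mu p+\rho\|U\|^2,\qquad P(U)\le\delta p+8\rho\|U\|^2 .
\]
Thus $P\le8(L/\mu)Q$ if $\mu>0$. In all cases, $P(U)\le(4\delta R^2+6\rho)\|U\|^2\le10r\rho\|U\|^2\le10rQ(U)$.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Start from $X=X^0$ and repeat the following steps.
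\begin{enumerate}
\item Compute the projected step $\bar X$ from $X$. Call it \emph{long} if $f(X)-f(\bar X)>\rho^2/(8\delta)$. Set $X\leftarrow\bar X$.
\item If the step was not long, form $Q,P$ by \eqref{eq:QP}. While $\|X-\bar X\|\le d/2$, set $X\leftarrow\mathrm{Prox}(X)$, and stop with output $X$ if the outcome is a success.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass} and for $0<\epsilon\le\rho^2/(5LR)$, Algorithm~1 returns an $\epsilon$-solution after
\[
O\Big(\sqrt K\Big(\frac{\rho\bar\Delta}{\epsilon^2}+\log2r\Big)\Big)
\]
oracle calls. Only $O(1+LR\bar\Delta/(\rho\epsilon))$ of them are matrix calls, and the others are factor calls.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:proj}, Lemma~\ref{lem:prox} applies in step 2 with $\hat f=f$, $K_1=10K$ and $K_2=10r$. The value $f(X)$ never increases, so a success gives an $\epsilon$-solution.

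After the first projected step that is not long, the remaining gap is at most $4\bar\Delta$. There are thus at most $4\bar\Delta/\gamma$ descents, each costing $O(\sqrt K)$ calls. The final success costs $O(\sqrt K\log2r)$ calls.

It remains to count projected steps, each of which uses one matrix call and one factor call. After the first one, the gap is at most $\min\{\Delta,2\delta R^4\}\le2r\bar\Delta$. So at most $1+16r\delta\bar\Delta/\rho^2$ steps are long. A descent from $X$ to $Z$ decreases $f$ by at least
\[
\gamma+4\rho\|Z-X\|^2\ge\frac\epsilon{16}\|Z-X\| .
\]
Every completed while loop therefore decreases $f$ by at least $\epsilon d/32$, and at most $1+128\bar\Delta/(\epsilon d)$ steps are not long. Finally, \eqref{eq:eps} gives
\[
\frac{5r\delta}{\rho^2}\le\frac{LR}{\rho\epsilon}\le\frac\rho{5\epsilon^2},
\]
and both claims follow.
\end{proof}

\subsection{A Method Using Only the Factor Oracle}

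Without the matrix $\nabla F$, we do not certify near-convexity in advance. Following the principle of \cite{Guilty}, we proceed as if it held and exploit any observed violation. Here a violation yields a rank-one update of $X$ whose decrease does not depend on $\epsilon$.

We use the interpolation theorem of \cite{THG}. Finitely many triples $(Z_i,p_i,G_i)$ are the points, values and gradients of a convex function with $\ell$-Lipschitz gradient if and only if
\begin{equation}\label{eq:interp}
p_i\ge p_j+\la G_j,Z_i-Z_j\ra+\frac1{2\ell}\|G_i-G_j\|^2\qquad\text{for all }i,j .
\end{equation}

\begin{theorem}[Factor oracle]\label{thm:factor}
Let Assumption~\ref{ass} hold with $\mu=0$. Suppose that $\|\nabla F(0)\|_\op\le LR^2$ and $0<\epsilon\le LR^3/(5r^2)$. Then a deterministic algorithm finds an $\epsilon$-solution with
\[
O\Big(\frac{LR^2\Delta}{\sqrt r\,\epsilon^2}+\sqrt r\log2r\Big)
\]
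factor calls and no matrix call.
\end{theorem}

\begin{proof}
Here $\rho=LR^2/r$ and \eqref{eq:eps} holds. Let $X\in\Lambda$ be the current point and $S=\nabla F(XX^T)$, so that $\|S\|_\op\le2r\rho$. Put $\ell=16r\rho$ and $p=f+\frac{7\rho}2\|\cdot-X\|^2$. By \eqref{eq:local}, $\nabla p$ is $\ell$-Lipschitz on the ball of center $X$ and radius $d$.

Run $\mathrm{Prox}(X)$ on $f$ with $Q=\rho\|\cdot\|^2$, $P=\ell\|\cdot\|^2$ and $K_1=K_2=16r$. Then test \eqref{eq:interp} for $p$ at all the queried points, including $X$ and the returned point.

\emph{Suppose the test passes.} Let $\hat p$ be a convex interpolant with $\ell$-Lipschitz gradient. Lemma~\ref{lem:prox} applies to $\hat f=\hat p-\frac{7\rho}2\|\cdot-X\|^2$, and the routine runs identically on $f$ and $\hat f$. Its conclusion only involves queried data, so it holds for $f$. We stop in case of success, and move to the returned point in case of descent.

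\emph{Suppose the test fails for a pair $(i,j)$.} The point $W=Z_i-(G_i-G_j)/\ell$ lies within distance $3d/4$ of $X$. The quadratic upper bound on $p$ at $Z_i$ gives
\[
p(W)-p_j-\la G_j,W-Z_j\ra\le p_i-p_j-\la G_j,Z_i-Z_j\ra-\frac1{2\ell}\|G_i-G_j\|^2<0 .
\]
With $U=W-Z_j$, we therefore have $\nabla^2f[U,U]<-7\rho\|U\|^2$ at some point of the segment $[Z_j,W]$. By \eqref{eq:local}, $\la S,UU^T\ra<-3\rho\|U\|^2$. Hence some normalized nonzero column $v$ of $U$ satisfies $v^TSv<-3\rho$.

Let $\lambda=R^2/r$, and choose a unit vector $e\in\R^r$ with $\|Xe\|^2\le\lambda$. Take $t=\pm\sqrt\lambda/3$, with the sign such that $t\la\nabla f(X),ve^T\ra\le0$. Replacing $X$ by $X+tve^T$ changes $XX^T$ by at most $2|t|\sqrt\lambda+t^2$ in norm. By smoothness of $F$,
\[
f(X+tve^T)-f(X)\le t^2\Big(v^TSv+\frac L2\big(2\sqrt\lambda+|t|\big)^2\Big)
\le\frac{\rho\lambda}9\Big(-3+\frac{49}{18}\Big)\le-\frac{\rho\lambda}{40}.
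\]
We try this update for every nonzero column of $U$ and move to the best candidate.

There are at most $\Delta/\gamma$ descents, each costing $O(\sqrt r)$ calls, and one success. The number of failed tests is at most $40\Delta/(\rho\lambda)$, which is at most $2\rho\Delta/(r\epsilon^2)$ by the assumption on $\epsilon$. Each costs $O(\sqrt r\log2r+r)=O(r)$ calls. Adding these contributions gives the result.
\end{proof}

\subsection{Comparison: How Far NoLips Can Be Improved}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the dimension-free complexity for the matrix oracle is $\Theta(\sqrt K\rho\bar\Delta/\epsilon^2)$ as soon as
\[
\epsilon\le\min\Big\{\frac{\rho^2}{5LR},\ \sqrt{\frac{c\rho\bar\Delta}{1+\log r}}\Big\}.
\]
Assume in addition that $\Delta\le\rho R^2$ and $\|\nabla F(0)\|_\op\le LR^2$. The guarantee of NoLips is then of order $LR^2\Delta/\epsilon^2$, and the optimal orders are as follows.

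\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Regime & Optimal order & Attained by\\
\hline
$r=O(1)$ and $L\ge2\mu$ & $LR^2\Delta/\epsilon^2$ & NoLips (factor oracle)\\
$r\ge2$ and $L\ge r\mu$ & $LR^2\Delta/(\sqrt r\,\epsilon^2)$ & Theorem~\ref{thm:factor} (factor oracle)\\
$L/\mu=O(1)$ & $(L-\mu)R^2\Delta/(r\epsilon^2)$ & Algorithm 1 (matrix oracle)\\
\hline
\end{tabular}
\end{center}

In the first regime, no change of kernel, step size or momentum improves the worst-case bound by more than a constant. In the other two, the comparison is with the guarantee of Section~\ref{ss:nolips}. We do not claim that this guarantee is sharp for the adaptive steps of \cite{DAB}.

\paragraph{Regularization terms.} The gain in $r$ does not extend to the arbitrary convex penalties allowed in \cite{DAB}. If the penalty is the indicator of the matrices whose last $r-1$ columns vanish, the problem reduces to \eqref{P} with one column. The bound of Theorem~\ref{thm:lower} for rank one then applies whatever the value of $r$.

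\section{Conclusion}

We determined, for small $\epsilon$ and unrestricted dimension, the matrix-oracle complexity of finding stationary points of unregularized Burer--Monteiro problems within the initial sublevel set. Convexity of $F$ leaves the exponent of $\epsilon$ unchanged, but it reduces the relevant negative curvature to the order $(L-\mu)R^2/r$.

Several cases are not settled here. One is the factor oracle when $F$ is well conditioned. Another is the range $\epsilon>\rho^2/(5LR)$. Finally, the Frobenius norm of $\nabla F(0)$ grows with the dimension in our hard instances, and bounding it defines a smaller class whose complexity may be lower.

\appendix
\section{Solving the Proximal Subproblem}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
On $B$, the function $\phi$ is $1$-strongly convex and $(1+K_1)$-smooth for the Euclidean norm $\sqrt Q$. Let $Z^*$ be its minimizer on $B$ and $\phi^*=\phi(Z^*)$. Started at $Z_0\in B$, the accelerated method of similar triangles \cite[Sect.~6.1]{Nesterov} queries only points of $B$, and after $k$ iterations
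\[
\phi(Z_k)-\phi^*\le\frac{2(1+K_1)\,Q(Z_0-Z^*)}{k^2}\le\frac{4(1+K_1)}{k^2}\big(\phi(Z_0)-\phi^*\big).
\]
A run of $\lceil\sqrt{8(1+K_1)}\rceil$ iterations thus halves the gap.

The routine makes one run from $X$. If $\phi$ has decreased by at least $\gamma$, it returns the resulting point as a descent. Otherwise $g_0:=\phi(X)-\phi^*\le2\gamma$. By strong convexity, every $Z\in B$ with $\phi(Z)\le\phi(X)$ is then within $2\sqrt{\gamma/\rho}$ of $Z^*$. This includes $X$, so by \eqref{eq:eps} all such points satisfy
\begin{equation}\label{eq:close}
\|Z-X\|\le4\sqrt{\gamma/\rho}=\frac\epsilon{16\rho}<\frac d4 .
\end{equation}

In this case the routine makes $\lceil2\log_2K_2\rceil$ further runs, reaching $Z'$ with $\phi(Z')-\phi^*\le g_0/K_2^2$. It returns as a success the minimizer $Z$ on $B$ of
\[
m(W)=\phi(Z')+\la\nabla\phi(Z'),W-Z'\ra+\tfrac12(Q+P)(W-Z').
\]
We have $\phi(Z)\le m(Z)\le\phi(Z')-\frac\rho2\|Z-Z'\|^2$. Hence $\hat f(Z)\le\phi(Z)\le\phi(X)=\hat f(X)$ and $\|Z-Z'\|\le\epsilon/(32\rho K_2)$. By \eqref{eq:close}, $Z$ is interior to $B$, so $\nabla m(Z)=0$.

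Both $m-\phi$ and $\frac12P-(m-\phi)$ are convex on $B$. The gradient of $m-\phi$ is therefore $K_2\rho$-Lipschitz there, and it vanishes at $Z'$. This gives $\|\nabla\phi(Z)\|\le\epsilon/32$, and finally
\[
\|\nabla\hat f(Z)\|\le\frac\epsilon{32}+8\rho\|Z-X\|\le\epsilon .\qedhere
\]
\end{proof}

The iteration counts are fixed in advance. The routine is thus well defined, stays in $B$ and obeys the stated call counts even when the convexity hypotheses fail, as required in Theorem~\ref{thm:factor}.

\begin{thebibliography}{99}

\bibitem{BM} S.~Burer and R.~D.~C. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Mathematical Programming}, 103, 2005.

\bibitem{DAB} R.-A. Dragomir, A.~d'Aspremont, and J.~Bolte. Quartic first-order methods for low-rank minimization. \emph{Journal of Optimization Theory and Applications}, 189, 2021. arXiv:1901.10791.

\bibitem{BSTV} J.~Bolte, S.~Sabach, M.~Teboulle, and Y.~Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. \emph{SIAM Journal on Optimization}, 28, 2018.

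\bibitem{CDHS1} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem{CDHSacc} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM Journal on Optimization}, 28, 2018.

\bibitem{ZG} D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. In \emph{ICML}, 2019. arXiv:1901.11224.

\bibitem{CDHS2} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Mathematical Programming}, 185, 2021.

\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Mathematical Programming}, 194, 2022.

\bibitem{DP} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Mathematical Programming}, 178, 2019.

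\bibitem{BS} A.~V. Bidanets and F.~S. Stonyakin. First-order optimization methods with generalized smoothness for low-rank matrix factorization. arXiv:2610.19059, 2026.

\bibitem{Zhang} R.~Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

\bibitem{ZFZ} G.~Zhang, S.~Fattahi, and R.~Y. Zhang. Preconditioned gradient descent for overparameterized nonconvex Burer--Monteiro factorization with global optimality certification. arXiv:2206.03345, 2022.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

\bibitem{LTZJ} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \emph{NeurIPS}, 2021.

\bibitem{ZYGKH} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, and N.~He. The complexity of nonconvex-strongly-concave minimax optimization. In \emph{UAI}, 2021.

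\bibitem{HLB} W.~Ha, H.~Liu, and R.~Foygel Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM Journal on Optimization}, 30, 2020. arXiv:1812.00404.

\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. \emph{Mathematical Programming}, 199, 2023. arXiv:2107.03877.

\bibitem{JMD} P.~Jain, R.~Meka, and I.~S. Dhillon. Guaranteed rank minimization via singular value projection. In \emph{NeurIPS}, 2010.

\bibitem{Guilty} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. In \emph{ICML}, 2017.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.

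\bibitem{Nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\end{thebibliography}
\end{document}
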